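# A DIVERGENCE CRITERION FOR UNIQUENESS IN CONVEX DYNAMIC PROGRAMMING WITH BOUNDED RECURSIVE UTILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex dynamic programs with bounded returns, a monotone concave (Thompson) aggregator and a subhomogeneous certainty equivalent. Bloise and Vailakis obtain a unique value when consumption can eventually be kept away from zero. We show that all bounded non-negative solutions to the Bellman equation agree at any state from which arbitrarily large undiscounted sums of one-period utility can be guaranteed. This condition is also necessary for agreement under all preferences with the given one-period utility, provided that discontinuous certainty equivalents are admitted when the shock space is infinite. The same argument gives a sharp error bound for value iteration. For Epstein–Zin utility with risk aversion and elasticity of substitution above one, we determine exactly which deterministic consumption floors ensure uniqueness in every bounded convex program.

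JEL classification: C61; D81; D91

Keywords: Recursive Utility; Thompson Aggregator; Bellman Operator; Value Iteration

## 1. Introduction

With recursive utility, the Bellman operator need not be a contraction, and it can have several bounded fixed points. For convex programs with the Thompson aggregators of Marinacci and Montrucchio [8], Bloise and Vailakis [3, Proposition 3] remove this ambiguity under an Interiority Hypothesis: from every non-trivial state, some plan keeps consumption above a positive constant after a fixed date. The operator then has one fixed point in a natural order interval. This fixed point is continuous, and value iteration converges to it uniformly on compact sets.

Interiority excludes every economy in which consumption must vanish, such as an economy living on an exhaustible resource. It cannot simply be dropped, since uniqueness can fail in a cake-eating program [3, Example 4]. In this paper we identify the condition that should replace it.

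Let $W(c,0)$ be the utility of consuming $c$ with no continuation. Let $s_n$ be the supremum of the undiscounted sums of these utilities that can be guaranteed over $n$ periods, up to negligible shocks. Our main result (Proposition 1) obtains all the conclusions of Bloise and Vailakis, under their other assumptions, when $s_\infty=\infty$ at non-trivial states. Consumption may tend to zero or be zero at most dates, and the sums need not diverge uniformly across paths. Uniqueness itself requires no continuity of the certainty equivalent. Furthermore, if $\bar\eta$ bounds the values and the initial guess, the error after $n$ iterations is at most
$$\frac{\bar\eta^2}{\bar\eta+s_n}.$$
This bound cannot be lowered, even under interiority.

The condition is exact in the following sense (Proposition 3). In any convex technology, at any state where $s_\infty<\infty$, some preferences with the same one-period utility generate multiple values. After an arbitrarily small lottery is added to consumption, this happens even with a discounted additive aggregator. The certainty equivalents in these constructions are continuous when there are finitely many shocks, but need not be otherwise.

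Particular preferences can tolerate a faster decline in consumption. Consider Epstein–Zin utility [5] with elasticity of substitution $1/(1-\rho)>1$ and risk aversion $\gamma>1$. We prove that feasibility of a deterministic consumption floor $(\ell_t)$ ensures a unique initial value in every bounded convex program if and only if
$$\sum_t \ell_t^{\,q}=\infty,\qquad\text{where}\quad \frac1q=\frac1\rho+\frac1{\gamma-1}.$$

The method combines two known devices. One is the comparison of a solution with a multiple of another (Krasnosel'skiĭ [7], Marinacci and Montrucchio [8]). The other is the mixing of a good plan with a reference plan (Bloise and Vailakis [3]). We add a pathwise accounting. A gap between two values today forces a wider relative gap after some non-negligible shock tomorrow, and the widening is at least proportional to the one-period utility of the reference plan. Since values are non-negative, the total widening is bounded. Hence a gap can exist only if the reference plan yields a bounded sum along some path.

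Section 2 illustrates the mechanism for a fixed deterministic plan. Section 3 describes the program. Section 4 establishes uniqueness and the error bound, section 5 gives the converse, and section 6 treats Epstein–Zin utility. Section 7 discusses related work. Proofs are in the appendix.

## 2. Vanishing consumption

Time is $\mathbb T=\{0,1,2,\dots\}$. An *aggregator* is a continuous, weakly increasing, concave map $W:\mathbb R^+\times\mathbb R^+\to\mathbb R^+$ such that $W(c,0)>0$ for $c>0$ and, for each $c$, $W(c,v)<v$ for some $v$. Its *one-period utility* is
$$w(c)=W(c,0).$$

Fix a consumption sequence, and let $u$ and $v$ be two solutions to $v_t=W(c_t,v_{t+1})$ with values in $[0,\bar\eta]$. If $v_{t+1}\ge\psi u_{t+1}$ for some $\psi$ in $[0,1]$, concavity gives
$$v_t\ge\psi u_t+(1-\psi)w(c_t)\ge\Big(\psi+(1-\psi)\frac{w(c_t)}{\bar\eta}\Big)u_t .$$
Starting with $\psi=0$ at date $n$ and moving backwards, we obtain
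$$u_0-v_0\le\bar\eta\prod_{t<n}\Big(1-\frac{w(c_t)}{\bar\eta}\Big).$$
Thus utility is unique when $\sum_t w(c_t)=\infty$. Otherwise multiplicity can occur, even when zero consumption has an unambiguous utility.

**Example 1** (Summable consumption). Let $W(c,v)=c+\min\{2v,\sqrt c\}$, so that $W(0,v)=0$ for every $v$. Let $c_t=4^{-t-1}$. For each $\lambda$ in $[0,1/2]$, the sequence $v_t=2c_t+\lambda\sqrt{c_t}$ is a solution, because $2v_{t+1}=c_t+\lambda\sqrt{c_t}\le\sqrt{c_t}$.

In a dynamic program, the sum need not diverge at an optimal plan. Under uncertainty, moreover, it may diverge at a different speed on each path. The argument in section 4 handles both difficulties.

## 3. Recursive program

3.1. **Technology.** Shocks follow a Markov transition $Q$ on a compact metric space $Z$. The set $X$ is a closed convex subset of a Banach space. The correspondence $G:X\times Z\twoheadrightarrow X$ is continuous, with non-empty compact values. The return $c(x,y,z)$, defined for $y$ in $G(x,z)$, is continuous and takes values in $[0,\kappa]$, where $\kappa>0$. The technology is *convex*: for each $z$, the graph of $G(\cdot,z)$ is convex and $c(\cdot,\cdot,z)$ is concave. A state $(x,z)$ is *trivial* if $G(x,z')=\{x\}$ and $c(x,x,z')=0$ for all $z'$.

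3.2. **Recursive utility.** We write $\mathcal B^+(S)$ for the bounded non-negative maps on $S$, measurable or not, and $\mathcal C^+(S)$ for the continuous ones. The domain is omitted when it is $X\times Z$. *Preferences* consist of an aggregator $W$ and a certainty equivalent $M:\mathcal B^+(Z)\to\mathcal B^+(Z)$, which always satisfies the following assumption.

**Assumption 1** (Certainty equivalent).

(a) *$M\eta=\eta$ for every constant $\eta$.*

(b) *$(Mf)(z)\le(Mg)(z)$ whenever $f\le g$ on a Borel set of $Q(z)$-probability one.*

(c) *$M(\lambda f)\ge\lambda Mf$ for every $\lambda$ in $[0,1]$.*

The next assumption is imposed only where we say so.

**Assumption 2** (Regularity). *$M$ carries Borel maps into Borel maps and continuous maps into continuous maps. If a sequence $(f_n)$ in $\mathcal C^+(Z)$ converges monotonically pointwise (respectively, uniformly) to a bounded $f$, then $Mf_n$ converges pointwise (respectively, uniformly) to $Mf$.*

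**Remark 1** (Measurability). In [3], the certainty equivalent $M^*$ is defined on Borel maps, where it satisfies both assumptions. As in the proof of [3, Lemma 4], it extends by
$$(Mf)(z)=\inf\{(M^*g)(z): g\ge f,\ g\text{ bounded and Borel}\}.$$
The extension satisfies Assumption 1. For (b), a Borel majorant can be raised on a null set without changing its certainty equivalent. For (c), $g\ge\lambda f$ with $\lambda>0$ implies $M^*g\ge\lambda M^*(g/\lambda)\ge\lambda Mf$. Hence our framework contains that of [3].

3.3. **Bellman operator.** Write $(Mv)(y,z)=(Mv(y,\cdot))(z)$. The monotone operator $T:\mathcal B^+\to\mathcal B^+$ is
$$(Tv)(x,z)=\sup_{y\in G(x,z)}W\big(c(x,y,z),(Mv)(y,z)\big).$$
Let $\underline\eta$ be the largest solution to $v=W(0,v)$, so that $W(0,v)<v$ for $v>\underline\eta$. Let $\bar\eta\ge\underline\eta$ be any positive number with $W(\kappa,\bar\eta)\le\bar\eta$. By concavity, every larger number has the same property. Viewed as constant maps, these bounds satisfy $T\underline\eta\ge\underline\eta$ and $T\bar\eta\le\bar\eta$.

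We use two known facts, neither of which requires interiority.

**(F1)** If $u\le v$ in $\mathcal B^+$, $u\le Tu$ and $Tv\le v$, then $T$ has a fixed point in $[u,v]$ (Tarski [14]).

**(F2)** Under Assumption 2, $T$ carries $\mathcal C^+$ into itself. If a constant $\eta\geq 0$ satisfies $T\eta\ge\eta$ or $T\eta\le\eta$, then the pointwise limit of $T^n\eta$ is a fixed point ([3, Lemmas 2, 5 and 6]).

3.4. **Plans.** Fix an initial state $(x_0,z_0)$. A *plan* assigns to each history $h_t=(z_0,\dots,z_t)$ a choice $x_{t+1}$ in $G(x_t,z_t)$, and yields $c_t=c(x_t,x_{t+1},z_t)$. As in [3], plans need not be measurable.

An *exhaustive tree* $E$ assigns to each history a Borel set $E(h_t)\subset Z$ of $Q(z_t)$-probability one. A *path* of $E$ is a sequence of shocks with $z_{t+1}$ in $E(h_t)$ at every date. For a map $d:[0,\kappa]\to\mathbb R^+$ and a horizon $n\le\infty$, the *guaranteed sum* is
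$$S^d_n(x_0,z_0)=\sup_{\text{plans},\,E}\ \inf_{\text{paths of }E}\ \sum_{t<n}d(c_t).$$
We write $s_n=S^w_n$. This quantity depends on preferences only through $w$, and on $Q$ only through its null sets. Clearly, $s_n\le s_\infty$.

## 4. Uniqueness

We replace interiority by the following condition.

**Assumption 3** (Divergence). *At every non-trivial state, $s_\infty=\infty$.*

The Interiority Hypothesis [3, Assumption 6] provides, at each non-trivial state, a plan, an exhaustive tree, a date $t_0$ and a number $\epsilon>0$ such that $c_t\ge\epsilon$ on all paths for $t\ge t_0$. It therefore implies $s_n\ge(n-t_0)w(\epsilon)$, and hence Divergence. The converse is false.

**Example 2** (Exhaustible resource). Let $X=[0,1]$, $G(x,z)=[0,x]$ and $c(x,y,z)=\theta(z)(x-y)^\alpha$, where $0<\alpha\le1$ and $\theta$ is continuous with minimum $\theta_0>0$. Consumption vanishes on every path of every plan, so interiority fails at all non-trivial states. Extracting $x/n$ in each of $n$ periods gives
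$$s_n(x,z)\ge n\,w\big(\theta_0(x/n)^\alpha\big).$$
By concavity, $w(c)\ge c\,w(\kappa)/\kappa$ on $[0,\kappa]$. Thus Divergence holds for all preferences when $\alpha<1$. When $\alpha=1$, it holds whenever $w(c)/c\to\infty$ as $c\to0$.

The basic step is a comparison lemma. We state it for a general family of maps $\phi_\psi$, because section 6 requires a nonlinear family. In this section, $\phi_\psi(m)=\psi m$.

**Lemma 1** (Pathwise comparison). *Fix $\lambda$ in $(0,1)$, $\psi^*>0$ and $d:[0,\kappa]\to\mathbb R^+$. For $\psi$ in $[0,\psi^*]$, let $\phi_\psi:[0,\bar\eta]\to\mathbb R^+$ be continuous and weakly increasing, with $\phi_0=0$. Suppose that, for all such $\psi$, all $f:Z\to[0,\bar\eta]$, all $c,\bar c$ in $[0,\kappa]$ and all $m$ in $[0,\bar\eta]$,*
$$M(\phi_\psi\circ f)\ge\phi_\psi\circ Mf,\tag{C}$$
$$W\big(\lambda c+(1-\lambda)\bar c,\ \phi_{(\psi-d(c))^+}(m)\big)\ge\phi_\psi\big(W(\bar c,m)\big).\tag{A}$$
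*Let $n\le\infty$, and let $(u_t)$ in $[0,\bar\eta]\subset\mathcal B^+$ and $(v_t)$ in $\mathcal B^+$ satisfy $u_t\le Tu_{t+1}$ and $v_t\ge Tv_{t+1}$ for $t<n$. Then $v_0\ge\phi_{\psi^*}(u_0)$ at every state where $S^d_n>\psi^*$.*

Its first consequence holds with or without Divergence.

**Lemma 2** (Ratio bounds). *For every finite $n$,*
$$T^n0\ge\frac{s_n}{s_n+\bar\eta}\,T^n\bar\eta .$$
*If $u$ and $v$ in $\mathcal B^+$ satisfy $u\le Tu$, $v\ge Tv$ and $u\le\bar\eta$, then*
$$v\ge\frac{s_\infty}{s_\infty+\bar\eta}\,u,$$
*where the fraction equals one when $s_\infty=\infty$.*

We can now state the main result.

**Proposition 1** (Uniqueness). *Suppose that Divergence (Assumption 3) holds.*

(a) *The Bellman operator has exactly one fixed point $v^*\ge\underline\eta$ in $\mathcal B^+$, and it lies in $[\underline\eta,\bar\eta]$. Every fixed point in $\mathcal B^+$ coincides with $v^*$ at non-trivial states.*

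(b) *For every $v$ in $[0,\bar\eta]$ and every finite $n$, at every state,*
$$|T^nv-v^*|\le\frac{\bar\eta^2}{\bar\eta+s_n}.\tag{E}$$

(c) *Under Assumption 2, $v^*$ is continuous. For every $v$ in $\mathcal B^+$, the orbit $T^nv$ converges to $v^*$ uniformly on compact sets of non-trivial states. If $v\ge\underline\eta$, it converges uniformly on all compact sets.*

Parts (a) and (c) contain [3, Proposition 3]. Under interiority, part (b) adds an error of order at most $1/n$ at each non-trivial state. Neither the bound nor this order can be improved.

**Example 3** (Sharp bound). Let $Z=\{0,1\}$, with next period's shock always equal to $1$, and let $X=[0,1]$. Fix $n\ge2$, $\alpha$ in $(0,1]$ and $L\ge1/\alpha$. Set
$$G(x,0)=[0,x],\quad c(x,y,0)=\frac{x-y}{L},\qquad G(x,1)=\{x\},\quad c(x,x,1)=\alpha x,$$
and $W(c,v)=\min\{c+v,Lc,1\}$. Interiority holds, $\underline\eta=0$, and we may take $\bar\eta=1$. At state $(1,0)$, $s_n=(n-1)\alpha$ and
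$$(T^n0)(1,0)\le\max_y\min\{1/L+s_ny,\,1-y\}\le\frac{s_n}{1+s_n}+\frac1L .$$
Since $v^*(y,1)=\min\{L\alpha y,1\}$, the choice $y=1/(\alpha L)$ gives $v^*(1,0)\ge1-1/(\alpha L)$. As $L\to\infty$, the error tends to $1/(1+s_n)$, which is the bound (E).

**Example 4** (Slow convergence). Consider the deterministic program with $X=[0,1]$, $G(x)=[0,x]$, $c(x,y)=x-y/2$ and $W(c,v)=c+\min\{v,1\}$. Interiority holds and $v^*(x)=1+x$. For $n\ge2$, the largest total consumption over $n-1$ periods from stock $y$ is $ny/2$. Hence
$$(T^n0)(1)=\max_y\big(1-y/2+\min\{ny/2,1\}\big)=v^*(1)-1/n .$$

When $\underline\eta>0$, uniqueness within $[\underline\eta,\bar\eta]$ requires neither Divergence nor convexity of the technology. This complement follows from a variant of the usual concave operator argument [7, 9]. It covers $W(c,v)=\sqrt{c+\beta v}$ with $\beta>0$, and $W(c,v)=\theta^{-1}\log(1+c+\beta v)$ with $\beta>\theta>0$.

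**Proposition 2** (Positive lower bound). *If $\underline\eta>0$, then $T$ has exactly one fixed point in $[\underline\eta,\bar\eta]$, whether or not the technology is convex. Every orbit in this interval converges to it uniformly on $X\times Z$.*

## 5. Necessity

We now fix an arbitrary convex technology and let preferences vary. We also consider its *$\epsilon$-lottery extension*. In this extension the shock is $(z,i)$, where $i$ in $\{0,1\}$ is an independent fair coin tossed in each period. The feasible correspondence is unchanged, and the return is $c(x,y,z)+i\epsilon$.

**Proposition 3** (Characterization). *Let $w:\mathbb R^+\to\mathbb R^+$ be continuous, weakly increasing and concave, with $w(c)>0$ for $c>0$. Given any state $(x,z)$ and any $\epsilon>0$, the following are equivalent.*

(a) *$s_\infty(x,z)=\infty$.*

(b) *For all preferences with one-period utility $w$, all fixed points in $\mathcal B^+$ agree at $(x,z)$.*

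(c) *In the $\epsilon$-lottery extension, for all preferences with one-period utility $w$, all fixed points in $[\underline\eta,\bar\eta]$ agree at $(x,z,0)$.*

*When (a) fails, (c) fails for an aggregator $W(c,v)=w(c)+\beta v$ with $0<\beta<1$. When $Z$ is finite, the equivalence also holds if (b) and (c) are restricted to preferences satisfying Assumption 2.*

Since $w(c)\ge c\,w(\kappa)/\kappa$ on $[0,\kappa]$, the value at a state is unique for *all* preferences if and only if arbitrarily large total consumption can be guaranteed from that state.

**Remark 2** (Almost sure divergence). In the lottery extension, long-run average consumption is almost surely at least $\epsilon/2$, yet uniqueness can fail. Thus guaranteed sums cannot be replaced by almost sure sums. Only shocks that are negligible one period ahead may be discarded.

## 6. Epstein–Zin utility

Fix $0<\rho\le1$, $0<\beta<1$ and $\gamma>1$, and consider
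$$W(c,v)=(c^\rho+\beta v^\rho)^{1/\rho},\qquad (Mf)(z)=\Big(\int f^{1-\gamma}\,dQ(z)\Big)^{1/(1-\gamma)}.$$
Here $0^{1-\gamma}=\infty$ and $\infty^{1/(1-\gamma)}=0$. The integral is an inner integral when $f$ is not Borel. Assumption 1 holds and $\underline\eta=0$. Set
$$a=\frac{\gamma-1}{\rho},\qquad p=\frac1{1+a},\qquad r=\frac a{1+a},\qquad q=\rho r,$$
so that $1/q=1/\rho+1/(\gamma-1)$.

Proposition 1 requires divergent sums of consumption. We can do better because $M$ commutes with increasing affine transformations of $f^{1-\gamma}$. This change of scale is standard (see Ren and Stachurski [13]). For $1\le A<\infty$ and $U$ in $[0,1]$, define
$$F_A(U)=U\big(A-(A-1)U^a\big)^{-1/a},$$
and set $F_\infty=0$. For finite $A$ and $U>0$, this says that
$$F_A(U)^{-a}-1=A(U^{-a}-1).$$
The map is continuous and weakly increasing in $U$, is weakly decreasing in $A$, and satisfies $A^{-1/a}U\le F_A(U)\le U$.

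**Lemma 3** (One-period gain). *For every $A_0>1$ there are $\epsilon$ and $k$ in $(0,1)$ with the following property. Let $A_0\le A<\infty$, $C\ge0$, $0\le m\le\epsilon$ and $C+\beta m\le\epsilon$. If $A'$ in $[A,\infty]$ satisfies $(A')^{-p}\ge A^{-p}-kC^r$, then*
$$C+\beta F_{A'}(m)\ge F_A(C+\beta m).$$

**Proposition 4** (Exact exponent). *Consider the preferences above.*

(a) *In any convex technology, all fixed points in $\mathcal B^+$ agree at every state where $S^d_\infty=\infty$ for $d(c)=c^q$.*

(b) *Let $\ell_t\ge0$ satisfy $\sum_t\ell_t^q<\infty$. There are a convex technology, for which $M$ satisfies Assumption 2, and an initial state such that some plan gives $c_t\ge\ell_t$ at all dates on all paths of an exhaustive tree, while two fixed points in $\mathcal B^+$ differ at that state.*

The threshold does not depend on $\beta$. With elasticity of substitution $3/2$ and risk aversion $10$, we have $q=9/28$. A consumption floor of order $t^{-3}$ then ensures uniqueness, whereas a floor of order $t^{-4}$ does not.

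## 7. Comments

The closest work is Bloise and Vailakis [3], whose framework and mixing argument we adopt. They first prove that the mixed plan has a unique utility, and this step uses a uniform positive lower bound. Lemma 1 instead compares the two Bellman solutions directly along a single path. For this reason it needs no uniform bound, optimal policy or semicontinuity. The truncated aggregator in the proof of Proposition 3 is modelled on their Example 4.

Bloise, Le Van and Vailakis [2] trace multiple values to multiple utilities, give sufficient conditions for uniqueness, and argue for selecting the greatest fixed point. Peng, Stachurski and Yang [12] derive uniqueness from global stability of every policy operator. Under Divergence, individual policies can still have many utilities. Proposition 3 identifies the convex technologies in which this never affects the value.

For Thompson aggregators, Marinacci and Montrucchio [8] and Becker and Rincón-Zapatero [1] prove uniqueness of utility at interior plans, and the latter also give an a posteriori error bound. For the Epstein–Zin parameters of section 6, Ren and Stachurski [13] and Jaśkiewicz and Nowak [6] prove uniqueness for the Bellman equation among values bounded away from zero. They do not assume convexity. Proposition 4 uses convexity, but allows both consumption and values to vanish.

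For exogenous consumption, Borovička and Stachurski [4] give a necessary and sufficient condition for existence and uniqueness of Epstein–Zin utility in a Markov growth setting. Montrucchio and Stanca [11] establish uniqueness among utility processes comparable with consumption. Both allow unbounded consumption, which we do not treat. Our comparisons instead cover all bounded non-negative solutions, whether or not they are comparable with consumption.

Finally, Divergence has a counterpart in asset pricing. Without aggregate uncertainty, an asset with a positive price has no bubble exactly when the sum of its dividend yields diverges (Montrucchio [10, Proposition 7]). The computation in section 2 is a nonlinear analogue, with $w(c_t)$ in the role of the dividend.

## Appendix: Proofs

**Proof of Lemma 1.** Fix a state $(x_0,z_0)$ with $S^d_n>\psi^*$. Choose a plan $(x_t)$ and an exhaustive tree $E$ such that $\sum_{t<n}d(c_t)>\psi^*$ on every path. Suppose that the conclusion fails at this state.

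We construct shocks $z_{t+1}$ in $E(h_t)$ and points $\bar x_t$ in $X$ such that
$$v_t(\hat x_t,z_t)<\phi_{\psi_t}\big(u_t(\bar x_t,z_t)\big),\tag{P}$$
where
$$\hat x_t=\lambda x_t+(1-\lambda)\bar x_t,\qquad \psi_t=\Big(\psi^*-\sum_{j<t}d(c_j)\Big)^+.$$
The plan is evaluated along the history being constructed. With $\bar x_0=x_0$, (P) holds at $t=0$. Suppose that it holds at some $t<n$.

*Step 1 (Choice of an action).* We have $u_t\le Tu_{t+1}\le\bar\eta$, and $\phi_{\psi_t}$ is continuous and weakly increasing. Hence there is $\bar x_{t+1}$ in $G(\bar x_t,z_t)$ such that
$$v_t(\hat x_t,z_t)<\phi_{\psi_t}\big(W(\bar c,m)\big),\tag{1}$$
where $\bar c=c(\bar x_t,\bar x_{t+1},z_t)$ and $m=(Mu_{t+1})(\bar x_{t+1},z_t)$. By convexity, $\hat x_{t+1}$ lies in $G(\hat x_t,z_t)$ and yields a return of at least $\lambda c_t+(1-\lambda)\bar c$. Neither $\hat x_{t+1}$ nor $\psi_{t+1}=(\psi_t-d(c_t))^+$ depends on the next shock.

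*Step 2 (Choice of a shock).* Suppose that, for every $z$ in $E(h_t)$,
$$v_{t+1}(\hat x_{t+1},z)\ge\phi_{\psi_{t+1}}\big(u_{t+1}(\bar x_{t+1},z)\big).$$
Assumption 1(b) and (C) give $(Mv_{t+1})(\hat x_{t+1},z_t)\ge\phi_{\psi_{t+1}}(m)$. Using $v_t\ge Tv_{t+1}$ and (A), we obtain
$$v_t(\hat x_t,z_t)\ge W\big(\lambda c_t+(1-\lambda)\bar c,\ \phi_{\psi_{t+1}}(m)\big)\ge\phi_{\psi_t}\big(W(\bar c,m)\big),$$
which contradicts (1). Therefore (P) holds at $t+1$ for some $z_{t+1}$ in $E(h_t)$.

*Step 3 (Contradiction).* The chosen shocks form a path of $E$, or an initial segment of one when $n$ is finite. By the choice of the plan, $\psi_t=0$ at some finite $t\le n$. Then (P) says that $v_t(\hat x_t,z_t)<0$, which is impossible. □

**Proof of Lemma 2.** Fix $\lambda$ in $(0,1)$, and set
$$\psi^*=1-\lambda,\qquad\phi_\psi(m)=\psi m,\qquad d(c)=\lambda w(c)/\bar\eta .$$
Condition (C) is subhomogeneity. To verify (A), let $\psi'=(\psi-d(c))^+$, which is at most $1-\lambda$. Then
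$$\big(\lambda c+(1-\lambda)\bar c,\ \psi'm\big)=\lambda(c,0)+\psi'(\bar c,m)+(1-\lambda-\psi')(\bar c,0)$$
is a convex combination. Since $W$ is concave and non-negative, and $W(\bar c,m)\le\bar\eta$,
$$\begin{aligned}W\big(\lambda c+(1-\lambda)\bar c,\psi'm\big)&\ge\lambda w(c)+\psi'W(\bar c,m)\\&\ge\big(d(c)+\psi'\big)W(\bar c,m)\ \ge\ \psi W(\bar c,m).\end{aligned}$$

Here $S^d_n=\lambda s_n/\bar\eta$. So, at a given state, Lemma 1 yields $v_0\ge(1-\lambda)u_0$ whenever $1-\lambda<s_n/(s_n+\bar\eta)$. If $s_n>0$, let $1-\lambda$ increase to this ratio. If $s_n=0$, there is nothing to prove. The first claim follows with $u_t=T^{n-t}\bar\eta$ and $v_t=T^{n-t}0$. The second follows with $n=\infty$, $u_t=u$ and $v_t=v$. □

**Proof of Proposition 1.** (a) By (F1), there is a fixed point $v^*$ in $[\underline\eta,\bar\eta]$. Given any two bounded fixed points, enlarge $\bar\eta$ so that it dominates both. Lemma 2, applied in both directions, shows that they agree wherever $s_\infty=\infty$.

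Now let $(x,z)$ be trivial and let $u$ be a fixed point. The number $\mu=\sup_{z'}u(x,z')$ satisfies $\mu\le W(0,\mu)$, so $\mu\le\underline\eta$. Hence every fixed point $u\ge\underline\eta$ equals $\underline\eta$ at trivial states.

(b) Both $T^nv$ and $v^*$ lie between $T^n0$ and $T^n\bar\eta$. By Lemma 2,
$$T^n\bar\eta-T^n0\le\frac{\bar\eta}{\bar\eta+s_n}\,T^n\bar\eta\le\frac{\bar\eta^2}{\bar\eta+s_n}.$$

(c) By (F2), the orbits from $0$, $\underline\eta$ and $\bar\eta$ are monotone sequences of continuous maps converging to fixed points. By (a), the last two limits equal $v^*$. Thus $v^*$ is both lower and upper semicontinuous. The first limit equals $v^*$ at non-trivial states. Dini's Theorem makes each convergence uniform on the relevant compact sets. Finally, given $v$, enlarge $\bar\eta$ so that $v\le\bar\eta$. The orbit of $v$ lies below that of $\bar\eta$ and above that of $0$. It also lies above that of $\underline\eta$ when $v\ge\underline\eta$. □

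**Proof of Proposition 2.** Define a continuous map $\Psi:[0,1]\to[0,1]$ by
$$\Psi(\psi)=\min_{c\in[0,\kappa],\ m\in[\underline\eta,\bar\eta]}\frac{W(c,\max\{\psi m,\underline\eta\})}{W(c,m)} .$$
The denominator is at least $\underline\eta>0$. We claim that the ratio exceeds $\psi$ whenever $\psi<1$.

If $\psi m<\underline\eta$, concavity bounds the ratio below by $\underline\eta/m>\psi$. If $\psi m\ge\underline\eta$ and $c>0$, the claim follows from
$$W(c,\psi m)\ge\psi W(c,m)+(1-\psi)w(c).$$
In the remaining case, $c=0$ and $m>\psi m\ge\underline\eta$. If the claim failed, concavity would make $W(0,\cdot)$ linear through the origin on $[0,m]$. Its slope would be one, because $W(0,\underline\eta)=\underline\eta$. Then $W(0,m)=m$, contrary to the definition of $\underline\eta$.

By compactness, $\Psi(\psi)>\psi$ on $[0,1)$, so the iterates $\Psi^n(0)$ increase to one. If $u$ and $v$ in $[\underline\eta,\bar\eta]$ satisfy $v\ge\psi u$, then $Mv\ge\max\{\psi Mu,\underline\eta\}$, and hence $Tv\ge\Psi(\psi)Tu$. By induction,
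$$0\le T^n\bar\eta-T^n\underline\eta\le\big(1-\Psi^n(0)\big)\bar\eta .$$
Together with (F1) and monotonicity, this proves the proposition. □

**Proof of Proposition 3.** Lemma 2 shows that (a) implies (b). It also shows that (a) implies (c), because plans and trees that ignore the coin guarantee at least the same sums in the extension.

Suppose now that (a) fails, which forces $w(0)=0$. Fix $A>s_\infty(x,z)$.

*Step 1 (A recursive inequality).* Define the essential infimum by
$$(If)(z')=\sup\Big\{\inf_F f:\ F\text{ Borel},\ Q(z')(F)=1\Big\}.$$
It satisfies Assumption 1. Given a constant $\bar\eta>0$, let $\sigma=\min\{s_\infty,\bar\eta\}$. We claim that, at every state $(x',z')$ and for every $y$ in $G(x',z')$,
$$w\big(c(x',y,z')\big)+(I\sigma)(y,z')\le s_\infty(x',z').\tag{2}$$

Indeed, take $b<(I\sigma)(y,z')$. There is a Borel set $F$ of $Q(z')$-probability one on which $s_\infty(y,\cdot)>b$. For each shock in $F$, select a continuation plan and tree guaranteeing more than $b$. For other shocks, select arbitrary ones. Precede these by the choice $y$ and the set $F$. The resulting plan and tree guarantee at least $w(c(x',y,z'))+b$, which proves (2).

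*Step 2 (Failure of (b)).* Take $W(c,v)=w(c)+\min\{v,A\}$, $M=I$ and $\bar\eta=w(\kappa)+A$. By (2) and $T\bar\eta\le\bar\eta$, we have $T\sigma\le\sigma$. Also, $TA\ge A$. By (F1), there are fixed points in $[0,\sigma]$ and in $[A,\bar\eta]$. They differ at $(x,z)$.

*Step 3 (Failure of (c)).* In the extension, take
$$W(c,v)=w(c)+\beta v,\qquad\beta=\frac{A}{A+w(\epsilon)/2},$$
and
$$(Mf)(z',i)=\min\Big\{\frac{m_0}{\beta},\frac{m_0+m_1}{2}\Big\},\qquad m_j=\big(If(\cdot,j)\big)(z').$$
Assumption 1 holds, $\underline\eta=0$, and $\bar\eta$ is any number at least $w(\kappa+\epsilon)/(1-\beta)$.

Let $v$ equal $\sigma$ when $i=0$ and $\bar\eta$ when $i=1$. Since $\beta Mv\le I\sigma$, inequality (2) and $T\bar\eta\le\bar\eta$ give $Tv\le v$.

Let $u=A+i\,w(\epsilon)$. Then $\beta Mu=A$, so $Tu\ge u$. This also gives $\sup u\le w(\kappa+\epsilon)+\beta\sup u$, and therefore $u\le\bar\eta$. By (F1), there are fixed points in $[0,v]$ and in $[u,\bar\eta]$. They differ at $(x,z,0)$.

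When $Z$ is finite, $I$ is the minimum over the support of the transition. Both certainty equivalents are then continuous functions of finitely many coordinates, and so satisfy Assumption 2. □

**Proof of Lemma 3.** Let $\delta=1-(2/(A_0+1))^{1/a}$, which lies in $(0,1)$. Choose $\epsilon>0$ such that
$$\epsilon^a\le\frac12,\qquad\beta^{-a}(1+a)\epsilon^a\le\frac{a\delta}{8},$$
and set
$$k_1=\min\Big\{\frac{a\delta}8,\ \Big(1-\frac1{A_0}\Big)(\beta^{-a}-1),\ \frac12\Big\},\qquad k=\frac{pk_1}8 .$$

*Step 1 (Reduction).* Write $U=C+\beta m$ and $V=F_A(U)$. If $V\le C$, the claim is immediate. Otherwise $U\ge V>C$, so both $m$ and $\mu=(V-C)/\beta$ are positive. We must show that $F_{A'}(m)\ge\mu$.

Define $B$ by $\mu^{-a}-1=B(m^{-a}-1)$. Then
$$B(1-m^a)=(m/\mu)^a-m^a,\qquad A(1-U^a)=(U/V)^a-U^a.$$
Subtracting and rearranging,
$$(B-A)(1-m^a)=\big[(m/\mu)^a-(U/V)^a\big]+(A-1)(m^a-U^a).\tag{3}$$

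*Step 2 (Estimates).* Since $U^a\le1/2$, we have $(U/V)^a\ge(A+1)/2$, and hence $V/U\le1-\delta$. Let $e=C/V<1$ and $\bar e=C/U\le(1-\delta)e$. Then
$$\frac m\mu=\frac UV\cdot\frac{1-\bar e}{1-e}\ge\frac UV(1+\delta e).$$
As $(1+x)^a\ge1+ax/2$ on $[0,1]$, the bracket in (3) is at least $Aa\delta e/4$.

Next, Bernoulli's inequality gives
$$m^a=\beta^{-a}U^a(1-\bar e)^a\ge\beta^{-a}U^a(1-e)^{1+a}\ge\beta^{-a}U^a\big(1-(1+a)e\big).$$
By the choice of $\epsilon$, the last term in (3) is therefore at least
$$A(1-1/A_0)(\beta^{-a}-1)U^a-Aa\delta e/8 .$$
Adding the two estimates and using $0<1-m^a<1$, we obtain $B\ge A(1+g)$, where $g=k_1(e+U^a)$ lies in $[0,1]$.

*Step 3 (Conclusion).* Since $r+p=1$ and $ap=r$,
$$e+U^a\ge e^r(U^a)^p=C^r(U/V)^{ap}\ge C^rA^p/2 .$$
Moreover, $(1+g)^{-p}\le1-pg/4$ for $g$ in $[0,1]$. It follows that
$$B^{-p}\le A^{-p}(1-pg/4)\le A^{-p}-kC^r\le(A')^{-p}.$$
Thus $A'\le B$, and so $F_{A'}(m)\ge F_B(m)=\mu$. □

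**Proof of Proposition 4.** (a) Let $u$ and $v$ be fixed points, and take $\bar\eta$ above both. Fix $\lambda$ in $(0,1)$ and $A_0>1$, and take $\epsilon$ and $k$ from Lemma 3. Since $W$ and $M$ are homogeneous, we may multiply returns, values and their bounds by a common positive constant so that $\bar\eta^\rho\le\epsilon$. This does not affect the divergence hypothesis.

We apply Lemma 1 with $\psi^*=A_0^{-p}$, $d(c)=k(\lambda c)^q$ and
$$\phi_\psi(m)=F_A\big((1-\lambda)^\rho m^\rho\big)^{1/\rho},\qquad A=\psi^{-1/p},$$
where $A=\infty$ when $\psi=0$. Conditions (C) and (A) are obvious for $\psi=0$. For $\psi>0$,
$$\phi_\psi(m)^{1-\gamma}=A(1-\lambda)^{1-\gamma}m^{1-\gamma}-(A-1),$$
so (C) holds with equality.

To verify (A), put
$$C=(\lambda c+(1-\lambda)\bar c)^\rho,\qquad\tilde m=(1-\lambda)^\rho m^\rho,\qquad(A')^{-p}=(\psi-d(c))^+ .$$
Then $d(c)\le kC^r$, $\tilde m\le\epsilon$ and $C+\beta\tilde m\le W(\kappa,\bar\eta)^\rho\le\epsilon$. Lemma 3 gives
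$$C+\beta F_{A'}(\tilde m)\ge F_A(C+\beta\tilde m)\ge F_A\big((1-\lambda)^\rho W(\bar c,m)^\rho\big),$$
which is (A) raised to the power $\rho$.

Lemma 1 now yields, at the given state,
$$v\ge\phi_{\psi^*}(u)\ge A_0^{-1/(\gamma-1)}(1-\lambda)u .$$
The inequality between the outer terms is unaffected by the rescaling. Letting $\lambda\to0$ and $A_0\to1$ gives $v\ge u$. Equality follows by symmetry.

(b) We construct an endowment economy, so $X$ is a single point.

*Step 1 (The economy).* Fix $\theta$ in $(\beta^a,1)$ and define
$$e_t=\sum_{j\ge0}\theta^{|t-j|}\big(\ell_j^q+2^{-j}\big),\qquad\Sigma_t=\sum_{j\ge t}e_j .$$
The sequence $(e_t)$ is positive and summable, with $e_t\ge\ell_t^q$ and $\theta\le e_{t+1}/e_t\le1/\theta$. Set
$$c_t=e_t^{1/q}\ge\ell_t,\qquad\pi_t=\beta^ae_{t+1}/e_t\in[\beta^a\theta,\beta^a/\theta]\subset(0,1).$$
At shock $t$, consumption is $c_t$. The next shock is $t+1$ with probability $\pi_t$, and otherwise it is an absorbing shock $*$ with consumption $c_*\ge\sup_tc_t$. Starting from shock $0$, the floor is met on every path that follows the supports of the transition.

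To obtain a compact shock space, identify $t$ with the sequence $(\pi_{t+j},c_{t+j})_{j\ge0}$. These sequences are distinct, because $c_t$ is positive and tends to zero. Let $Z$ be their closure in the product topology, together with the isolated point $*$. At any point $z$ of the closure, the first pair of coordinates gives the probability and the consumption, and the successor other than $*$ is the shifted sequence.

Then $(Mf)(z)$ is a weighted power mean of two values of $f$. The weights and the two successors are continuous in $z$, and the weights are bounded away from zero. This mean is jointly continuous in the weights and the two values, including at zero values. Also, $(Mf)(*)=f(*)$. Hence Assumption 2 holds.

*Step 2 (Two fixed points).* In terms of $\rho$-th powers of values, the Bellman equation at $*$ is solved by $U_*=c_*^\rho/(1-\beta)$. At shock $t$, it reads
$$U_t=e_t^{1+1/a}+\beta\big(\pi_tU_{t+1}^{-a}+(1-\pi_t)U_*^{-a}\big)^{-1/a}.\tag{4}$$

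For the bounded sequence $V_t=e_t^{1/a}\Sigma_t$, the right side of (4) is at most
$$e_t^{1+1/a}+\beta\pi_t^{-1/a}V_{t+1}=e_t^{1/a}(e_t+\Sigma_{t+1})=V_t .$$
For the bounded sequence $U_t=\beta U_*(e_t/\Sigma_t)^{1/a}$, we have
$$\pi_tU_{t+1}^{-a}+(1-\pi_t)U_*^{-a}\le U_*^{-a}\Big(\frac{\Sigma_{t+1}}{e_t}+1\Big)=U_*^{-a}\,\frac{\Sigma_t}{e_t},$$
so the right side of (4) is at least $U_t$.

Choose $c_*$ so large that $U_0>V_0$. Set $u=U^{1/\rho}$ and $v=V^{1/\rho}$ at the shocks $t$, and $u=v=U_*^{1/\rho}$ at $*$. Take $\bar\eta$ above both, and set $u=0$ and $v=\bar\eta$ at the remaining points of $Z$. Then $u\le Tu$ and $Tv\le v$. By (F1), there are fixed points in $[0,v]$ and in $[u,\bar\eta]$, and they differ at shock $0$. □
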